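# How Many Ordinary Neurons Is a Truncated Neuron Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated inner products protect neural networks against adversaries who overwrite $k$ input coordinates. For Gaussian mixtures with diagonal covariance, Beliaev, Delgosha, Hassani and Pedarsani showed that one truncated neuron is asymptotically optimal. We ask how many ordinary neurons it takes to do the same job, and show that the answer is quadratic in $k$. When the signal is spread over many coordinates, we find the exact limiting robust error of the best network with $m$ first-layer neurons, at any depth and with any activations. Such a network is no better than a random guess until $m=2\pi k^2$, and it matches the truncated neuron only when $m/k^2\to\infty$. The same law holds for non-Gaussian noise in high enough dimension. Conversely, $O(k^2)$ first-layer neurons come within any fixed tolerance of the optimal robust error for every diagonal Gaussian mixture.

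## 1 Introduction

A sparse attack overwrites a few coordinates of the input with arbitrary values. A single such coordinate is enough to control an ordinary neuron. Beliaev et al. [1] therefore replace each first-layer inner product by a *truncated* one, which discards its $k$ largest and $k$ smallest terms. Building on [2], they prove that for a diagonal Gaussian mixture, one truncated neuron tolerates nearly as large a budget as any classifier. Later work treats general noise [3] and generalization [4].

The experiments in [1] compare truncated and ordinary networks of the same width. This leaves open whether a wider ordinary network could catch up, and how wide it would have to be. Shamir et al. [5] explain why typical ReLU networks have sparse adversarial examples, but their argument does not cover all choices of weights. Linear algebra shows that more than $2k$ first-layer neurons are needed, since otherwise any two inputs can be attacked so that their first-layer outputs agree. Concentration of measure [6, 7] and the attacks of [2, 3] defeat every classifier at a budget of about $\sqrt d$ in dimension $d$, but they say nothing about width. Width lower bounds are known for robust *memorization* of worst-case finite datasets under norm-bounded attacks [8, 9]. For sparse attacks on the model of [1], we know of no width bound beyond the linear one.

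In this paper we determine the required width. First, we show that the first-layer width $m$ can replace $d$ in the concentration bounds, so a budget of order $\sqrt m$ already defeats the network. Second, we find the exact tradeoff between width, budget and error, including a sharp threshold at $m=2\pi k^2$. Third, we show that quadratic width suffices for every diagonal Gaussian mixture, with no loss in budget. Finally, we extend the exact tradeoff to general noise.

The network that attains the tradeoff is built from classical ideas. It averages within blocks and then clips, as in robust versions of the median of means [12]. Clipped tests are due to Huber [10], and our limiting curve is the one that arises in asymptotic robust testing with independent observations [11]. Our main contribution is the converse: no other first layer does better, however its neurons overlap and whatever is computed from them.

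## 2 Problem Setup

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$, with $y$ uniform. An adversary with integer budget $k$ may replace $x$ by any point of $\mathcal B_0(x,k)=\{x':\|x-x'\|_0\le k\}$. The robust error of a Borel classifier $\mathcal C$, and the optimal robust error, are
$$\mathcal L(\mathcal C,k)=\mathbb P\big(\exists x'\in\mathcal B_0(x,k):\mathcal C(x')\ne y\big),\qquad \mathcal L^*(k)=\inf_{\mathcal C}\mathcal L(\mathcal C,k).$$
Events of this kind are projections of Borel sets, hence universally measurable. We work with completed measures throughout.

Let $\mathcal N_m$ be the family of classifiers $\mathcal C(x)=g(Wx)$, where $W\in\mathbb R^{m\times d}$ and $g$ is an arbitrary Borel function. It contains every ordinary network in which at most $m$ neurons read the input, regardless of depth, biases, activations and later widths. We study
$$\mathcal L_m(k)=\inf_{\mathcal C\in\mathcal N_m}\mathcal L(\mathcal C,k),$$
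which is nonincreasing in $m$ and at most $1/2$.

Unless stated otherwise, the data follow the diagonal Gaussian mixture of [1]. Rescaling coordinates and changing their signs preserves both $\mathcal B_0$ and $\mathcal N_m$, so we may write
$$x=y\nu+z,\qquad z\sim N(0,I_d),\qquad \|\nu\|_2=1,\qquad \nu_i\ge0. \tag{1}$$
We write $G$ for a standard normal variable, and $\varphi,\Phi,\bar\Phi$ for its density, distribution function and upper tail. Without an adversary, the optimal error in (1) is $\bar\Phi(1)$.

## 3 The Proposed Algorithm

In this section we describe the ordinary network that turns out to be optimal for its width.

### 3.1 Pooling

Split the coordinates into $m$ consecutive blocks $I_1,\dots,I_m$. Block $j$ ends when the cumulative sum of the $\nu_i^2$ first reaches $j/m$. With $\theta_j=\|\nu_{I_j}\|_2$, this gives
$$|\theta_j^2-1/m|\le\|\nu\|_\infty^2. \tag{2}$$
Assuming $m\|\nu\|_\infty^2<1$, set $u_j(x)=\langle\nu_{I_j},x_{I_j}\rangle/\theta_j$. Given $y$, these features are independent with laws $N(y\theta_j,1)$. The adversary can alter at most $k$ of them.

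### 3.2 Clipping

For $\tau\geq0$, let $\psi_\tau(t)=\max\{-\tau,\min\{t,\tau\}\}$. The classifier is
$$\mathcal C_{m,\tau}(x)=\operatorname{sgn}\Big(\sum_{j=1}^m\psi_\tau(u_j(x))\Big). \tag{3}$$
Since $\psi_\tau(t)=\tau-\big(2\tau-(t+\tau)_+\big)_+$, this is a ReLU network with two hidden layers of width $m$.

## 4 Theoretical Framework

We first recall the benchmark. Let $\langle w,x\rangle_k$ be the sum of the numbers $w_ix_i$ with the $k$ largest and $k$ smallest removed, where $k<d/2$. By Corollary 1 of [1], the single truncated neuron $\mathcal C^{(k)}_\nu(x)=\operatorname{sgn}\langle\nu,x\rangle_k$ satisfies
$$\mathcal L(\mathcal C^{(k)}_\nu,k)\le\frac1{\sqrt{2\log d}}+\bar\Phi\Big(1-8k\|\nu\|_\infty\big(1+\sqrt{2\log d}\big)\Big). \tag{4}$$

### 4.1 Width Replaces Dimension

Our first result is nonasymptotic and is not restricted to model (1). It is proved in Appendix A.

**Theorem 1.** *Let $\gamma$ be a nondegenerate Gaussian law on $\mathbb R^d$ with diagonal covariance, and let $\mathcal C\in\mathcal N_m$.*

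*(a) Suppose that $\mathcal C$, which may have any number of labels, outputs some label with $\gamma$-probability $p>0$. With probability at least $1-\delta$, a sample from $\gamma$ can be given that label by changing at most*
$$\sqrt{m/2}\,\Big(\sqrt{\log(1/p)}+\sqrt{\log(1/\delta)}\Big)$$
*coordinates.*

*(b) Suppose that the two class-conditional laws each have Kullback–Leibler divergence at most $D$ from $\gamma$. Then for $k\ge1$,*
$$\mathcal L(\mathcal C,k)\ge\frac12-\frac1k\sqrt{\frac{mD}8}.$$

For $m=d$, part (a) is the usual bound from Hamming concentration. In model (1), part (b) applies with $D=1/2$, so robust error $\varepsilon<1/2$ requires $m\ge4(1-2\varepsilon)^2k^2$.

### 4.2 The Exact Tradeoff

Define
$$B(\tau)=\mathbb E(G-\tau)_+,\qquad \sigma(\tau)=\big(\mathbb E\,\psi_\tau(G)^2\big)^{1/2}.$$
As $\tau$ runs from $0$ to $\infty$, $B$ decreases from $1/\sqrt{2\pi}$ to $0$ and $\sigma$ increases from $0$ to $1$. Put
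$$\mathcal E(\kappa)=\begin{cases}\bar\Phi(1)&\kappa=0,\\ \bar\Phi\big(\sigma(B^{-1}(\kappa))\big)&0<\kappa<1/\sqrt{2\pi},\\ 1/2&\kappa\ge1/\sqrt{2\pi}.\end{cases}$$
The following is our main result. It is proved in Appendix B.

**Theorem 2.** *Consider any sequence of mixtures (1), widths and budgets such that $m\to\infty$ and $k/\sqrt m\to\kappa\in[0,\infty)$.*

*(a) With no further condition on $d$ or $\nu$, we have $\liminf\mathcal L_m(k)\ge\mathcal E(\kappa)$.*

*(b) If $\sqrt m\,\|\nu\|_\infty\to0$, then $\mathcal L_m(k)\to\mathcal E(\kappa)$. For $0<\kappa<1/\sqrt{2\pi}$, the limit is attained by (3) with $\tau=B^{-1}(\kappa)$.*

This answers the question in the title.

**Corollary 1.** *Suppose that $k\to\infty$, $k<d/2$ and $k\|\nu\|_\infty\sqrt{\log d}\to0$. Then the robust error of one truncated neuron tends to $\bar\Phi(1)$. For ordinary networks:*

1. *If $\limsup m/k^2\le2\pi$, then $\mathcal L_m(k)\to1/2$.*
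2. *If $\liminf m/k^2>2\pi$, then $\limsup\mathcal L_m(k)<1/2$.*
3. *$\mathcal L_m(k)\to\bar\Phi(1)$ if and only if $m/k^2\to\infty$.*

Indeed, the first assertion is (4). For each fixed $c>0$, Theorem 2 gives $\mathcal L_{\lfloor ck^2\rfloor}(k)\to\mathcal E(c^{-1/2})$. The three claims then follow from monotonicity in $m$ and continuity of $\mathcal E$.

### 4.3 Quadratic Width Suffices for Every Mixture

When some coordinates carry much of the signal, $\mathcal L^*(k)$ may be far above $\bar\Phi(1)$. Quadratic width still approaches it, as we prove in Appendix C.

**Theorem 3.** *For every mixture (1), every $k\ge1$ and every $m\ge9k^2$, there is a ReLU network $\mathcal C$ with at most $m$ first-layer neurons such that*
$$\mathcal L(\mathcal C,k)\le\mathcal L^*(k)+\frac{6k}{\sqrt m}\log\frac m{k^2}.$$

This theorem does not bound the total size of the later layers. Its rate is optimal up to the square root of the logarithm, since $\mathcal E(\kappa)-\bar\Phi(1)$ has order $\kappa\sqrt{\log(1/\kappa)}$ as $\kappa\to0$.

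As in [1], let $k^*(\varepsilon)=\max\{k:\mathcal L^*(k)\le\varepsilon\}$, and define $k_m(\varepsilon)$ from $\mathcal L_m$ in the same way. Theorems 1(b) and 3 immediately give the following.

**Corollary 2.** *For each $\eta>0$ there is $c_\eta>0$ such that, for every mixture (1), every $m$, and $\bar\Phi(1)+\eta\le\varepsilon<1/2$,*
$$\min\big\{k^*(\varepsilon-\eta),\ \lfloor c_\eta\sqrt m\rfloor\big\}\ \le\ k_m(\varepsilon)\ \le\ \min\Big\{k^*(\varepsilon),\ \frac{\sqrt m}{2-4\varepsilon}\Big\}.$$

### 4.4 General Noise

In high enough dimension, the tradeoff depends on the noise only through its variance. The proof is in Appendix D.

**Theorem 4.** *In (1), let the $z_i$ instead be i.i.d. from a fixed law with mean zero, variance one and finite third absolute moment. Assume its density is absolutely continuous and has finite Fisher information. If $m\to\infty$, $k/\sqrt m\to\kappa\in[0,\infty)$ and $m^3\|\nu\|_\infty\to0$, then $\mathcal L_m(k)\to\mathcal E(\kappa)$.*

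## 5 Numerical Values and Scope

The table evaluates the formula of Theorem 2. Its entries are limiting values, not experimental results.

| Clipping level $\tau$ | $\to0$ | $0.5$ | $1$ | $1.5$ | $2$ |
|---|---|---|---|---|---|
| Width $m/k^2$ | $6.28$ | $25.6$ | $144$ | $1160$ | $13900$ |
| Best robust error | $0.500$ | $0.333$ | $0.236$ | $0.189$ | $0.169$ |

In the regime of Corollary 1, one truncated neuron has limiting error $0.159$. Coming within one percentage point of it takes about $14{,}000\,k^2$ ordinary neurons.

These results count neurons rather than arithmetic operations. Network (3), for instance, has only $O(d+m)$ nonzero weights. They concern attacks of unbounded magnitude, and clipping each input separately counts as $d$ neurons. They also concern the best weights, so they do not explain the failure of the ordinary MNIST network in [1], whose first layer is wider than its input.

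## Appendix A. Proof of Theorem 1

We begin with notation that is also used in the later appendices. All our lower bounds are trivial for constant classifiers, so let $\mathcal C(x)=g(Wx)$ be nonconstant. After changing $g$, we may assume that $W$ has $n\le m$ orthonormal rows. Write its $i$th column as $\sqrt{\ell_i}\,v_i$ with $\|v_i\|_2=1$, and omit zero columns from all sums. Then
$$\sum_i\ell_iv_iv_i^\top=I_n,\qquad\sum_i\ell_i=n. \tag{5}$$
The same trace identity underlies the Euclidean width bound in [9]. Let $Z\sim\gamma_n:=N(0,I_n)$.

Call a bounded measurable $f:\mathbb R^n\to\mathbb R$ *admissible* if $|f(u+tv_i)-f(u)|\le1$ for all $u,t,i$. For a nonempty Borel set $U$, the function
$$f_U(u)=\min\{\|e\|_0:u+We\in U\}$$
is admissible and at most $n$. For binary $g$, let $U_\pm=g^{-1}(\pm1)$ and define the signed distance
$$h=f_{U_-}-\tfrac12\ \text{ on }U_+,\qquad h=\tfrac12-f_{U_+}\ \text{ on }U_-.$$
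This function is also admissible, because two differently labeled points on a line parallel to $v_i$ have values $\pm1/2$. Moreover,
$$\mathcal C\equiv y\text{ on }\mathcal B_0(x,k)\quad\Longleftrightarrow\quad y\,h(Wx)>k. \tag{6}$$

**Lemma 1.** *If $f$ is admissible, then $\log\mathbb E\,e^{t(f(Z)-\mathbb Ef(Z))}\le mt^2/8$ for all real $t$.*

**Proof of Theorem 1.** By translating and rescaling coordinates, assume $\gamma=N(0,I_d)$.

For (a), let $U$ be the set on which $g$ outputs the label, and let $f=f_U$. By Lemma 1, each of the events $f-\mathbb Ef\ge s$ and $f-\mathbb Ef\le-s$ has probability at most $e^{-2s^2/m}$. Since $f=0$ with probability $p$, the lower tail gives $\mathbb Ef\le\sqrt{(m/2)\log(1/p)}$. The upper tail then gives the claim.

For (b), let $f=\psi_k(h)$, which is admissible. Lemma 1 and the variational formula for relative entropy give, for both classes,
$$\big|\mathbb E[f(Wx)\mid y]-\mathbb Ef(Z)\big|\le\inf_{t>0}\Big(\frac Dt+\frac{mt}8\Big)=\sqrt{mD/2}.$$
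We have $\mathbf 1[yh>k]\le(k+yf)/(2k)$. By (6), the robust accuracy is therefore at most $\frac12+\frac1{2k}\sqrt{mD/2}$. ∎

**Proof of Lemma 1.** We follow the entropy method [15], with the geometric Brascamp–Lieb inequality in place of tensorization. In entropy form [13, 14], that inequality says the following. If orthogonal projections $Q_i$ and numbers $c_i>0$ satisfy $\sum_ic_iQ_i=I_n$, then every probability measure $P$ satisfies
$$\sum_ic_i\,\mathrm{KL}(Q_iP\,\|\,Q_i\gamma_n)\le\mathrm{KL}(P\,\|\,\gamma_n),$$
where $Q_iP$ denotes the image measure.

Take $Q_i=I_n-v_iv_i^\top$. By (5), $\sum_i\ell_iQ_i=(n-1)I_n$, so
$$\sum_i\ell_i\,\mathrm{KL}(Q_iP\,\|\,Q_i\gamma_n)\le(n-1)\,\mathrm{KL}(P\,\|\,\gamma_n).$$
This also holds trivially for $n=1$. For $P$ of finite divergence, rearranging gives
$$\mathrm{KL}(P\,\|\,\gamma_n)\le\sum_i\ell_i\big[\mathrm{KL}(P\,\|\,\gamma_n)-\mathrm{KL}(Q_iP\,\|\,Q_i\gamma_n)\big].$$

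Now let $P\propto e^{tf}\gamma_n$ with $t>0$. By the chain rule, the $i$th bracket is an average of divergences between conditional laws on lines parallel to $v_i$. On such a line $f$ has oscillation at most one, so its variance under any law is at most $1/4$. The divergence of the tilt by $e^{tf}$ is $\int_0^ts\operatorname{Var}_s(f)\,ds\le t^2/8$, where $\operatorname{Var}_s$ refers to the tilt by $e^{sf}$.

With $\Lambda(t)=\log\mathbb Ee^{tf(Z)}$, we conclude that $t\Lambda'(t)-\Lambda(t)\le nt^2/8$. Equivalently, $(\Lambda(t)/t)'\le n/8$. Integrating from zero proves the lemma for $t>0$. For $t<0$, replace $f$ by $-f$. ∎

## Appendix B. Proof of Theorem 2

We keep the notation of Appendix A. The proof of part (a) uses only $\|\nu\|_2\le1$. Given $y$, the vector $Wx$ has the law of $Z+y\theta$, where
$$\theta=W\nu=\sum_ia_iv_i,\qquad a_i=\nu_i\sqrt{\ell_i}.$$

We will move the mean continuously from $-\theta$ to $\theta$. The next lemma splits the score $\langle\theta,Z\rangle$ of this motion into two parts. One behaves like a Gaussian score with a weaker signal. The other will be paid for with the adversary's budget.

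**Lemma 2.** *Fix $0<\tau<\tau'$ and put $\sigma=\sigma(\tau')$. There are a function $S$ and odd functions $\rho_i$, nonnegative on $[0,\infty)$, such that*
$$\langle\theta,z\rangle=S(z)+\sum_ia_i\rho_i(\langle v_i,z\rangle)$$
*and the following hold.*

*(i) The function $R(z)=\sum_ia_i\big(\rho_i(\langle v_i,z\rangle)\big)_+$ satisfies*
$$\mathbb ER(Z)\le B(\tau)\sqrt m+m^{1/4},\qquad\operatorname{Var}R(Z)\le1.$$

*(ii) For every measurable $\xi:\mathbb R^n\to[0,1]$ with $p=\mathbb E\xi(Z)\in(0,1)$,*
$$\mathbb E[\xi(Z)S(Z)]\le\sigma\,\varphi(\Phi^{-1}(p))+c\,m^{-1/4},$$
*where $c$ depends only on $\tau$ and $\tau'$.*

**Proof of Theorem 2(a).** For $\kappa=0$, the claim is the Bayes bound without an adversary. Otherwise, fix $0<\tau<\tau'$ with $B(\tau)<\kappa$, and put $\sigma=\sigma(\tau')$. It suffices to prove $\liminf\mathcal L_m(k)\ge\bar\Phi(\sigma)$, since the supremum of $\bar\Phi(\sigma)$ over these choices is $\mathcal E(\kappa)$.

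*Step 1: an interpolation.* Set
$$L=m^{1/4},\qquad\chi(s)=\frac1{1+e^{-s/L}},\qquad K=e^{1/L}\big(B(\tau)\sqrt m+m^{1/4}\big).$$
We have $0<\chi'\le1/(4L)$ and $|\chi''|\le\chi'/L$. The latter implies
$$\chi(s)-\chi(s-1)\le e^{1/L}\chi'(s). \tag{7}$$
Also $k-K=(\kappa-B(\tau)+o(1))\sqrt m$, so $\chi(K-k)\to0$.

For $t\in[-1,1]$, define
$$\xi_t(z)=\chi\big(h(z+t\theta)-tK\big),\qquad \zeta_t(z)=\chi'\big(h(z+t\theta)-tK\big),\qquad p(t)=\mathbb E\xi_t(Z).$$
By (6), the robust accuracy on class $+1$ is at most $p(1)+\chi(K-k)$. On class $-1$ it is at most $1-p(-1)+\chi(K-k)$. Hence
$$\mathcal L(\mathcal C,k)\ge\frac{1-p(1)+p(-1)}2-\chi(K-k). \tag{8}$$

*Step 2: a differential inequality.* Write $p(t)$ as the integral of $\chi(h(u)-tK)$ against the density of $N(t\theta,I_n)$. Differentiating this integral requires no smoothness of $h$, and gives
$$p'(t)=\mathbb E[\xi_t(Z)\langle\theta,Z\rangle]-K\,\mathbb E\zeta_t(Z). \tag{9}$$

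Let $M_iz=z-2\langle v_i,z\rangle v_i$. This reflection preserves $\gamma_n$ and changes the sign of $Z_i:=\langle v_i,Z\rangle$. It moves points parallel to $v_i$, so it lowers $h$ by at most one. Since $\rho_i$ is odd, (7) gives
$$\mathbb E[\xi_t(Z)\rho_i(Z_i)]=\mathbb E\big[(\xi_t(Z)-\xi_t(M_iZ))\,(\rho_i(Z_i))_+\big]\le e^{1/L}\,\mathbb E\big[\zeta_t(Z)\,(\rho_i(Z_i))_+\big].$$
Multiply by $a_i$ and sum. By Lemma 2(i), the result is at most
$$e^{1/L}\,\mathbb E[\zeta_tR]\le e^{1/L}\,\mathbb ER\;\mathbb E\zeta_t+\frac{e^{1/L}}{4L}\,\mathbb E|R-\mathbb ER|\le K\,\mathbb E\zeta_t+\frac1L.$$
The term $K\,\mathbb E\zeta_t$ cancels in (9). Lemma 2(ii) now yields
$$p'(t)\le\sigma\,\varphi\big(\Phi^{-1}(p(t))\big)+\delta_m,\qquad\delta_m=(c+1)m^{-1/4}. \tag{10}$$

*Step 3: integration.* Fix $b>0$ and let $q(t)=\psi_b(\Phi^{-1}(p(t)))$. This function is Lipschitz, and (10) gives $q'\le\sigma+\delta_m/\varphi(b)$ almost everywhere. Moreover, $|p(t)-\Phi(q(t))|\le\bar\Phi(b)$. An interval of length $2s$ has standard normal measure at most $1-2\bar\Phi(s)$. Therefore
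$$p(1)-p(-1)\le1-2\bar\Phi\big(\sigma+\delta_m/\varphi(b)\big)+2\bar\Phi(b).$$
Together with (8), this gives
$$\mathcal L(\mathcal C,k)\ge\bar\Phi\big(\sigma+\delta_m/\varphi(b)\big)-\bar\Phi(b)-\chi(K-k).$$
The right side does not depend on $\mathcal C$, $d$ or $\nu$. Let $m\to\infty$, and then $b\to\infty$. ∎

**Proof of Theorem 2(b).** For $\kappa\ge1/\sqrt{2\pi}$, use a constant classifier. Otherwise, fix $\tau>0$ and consider (3). By (2), $\sqrt m\,\theta_j\to1$ uniformly in $j$. Also,
$$\mathbb E\psi_\tau(G+\theta_j)=\theta_j\,\mathbb P(|G|<\tau)+O(\theta_j^2).$$
The summands in (3) are bounded and conditionally independent. The central limit theorem therefore gives
$$\frac y{\sqrt m}\sum_j\psi_\tau(u_j(x))\ \Longrightarrow\ N\big(\mathbb P(|G|<\tau),\ \sigma(\tau)^2\big).$$
Gaussian integration by parts shows that
$$\mathbb P(|G|<\tau)=\mathbb E[G\psi_\tau(G)]=\sigma(\tau)^2+2\tau B(\tau).$$
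An attack changes the normalized sum by at most $2\tau k/\sqrt m$. Hence
$$\limsup\mathcal L(\mathcal C_{m,\tau},k)\le\bar\Phi\Big(\sigma(\tau)+\frac{2\tau(B(\tau)-\kappa)}{\sigma(\tau)}\Big).$$
Take $\tau=B^{-1}(\kappa)$ if $\kappa>0$, and let $\tau\to\infty$ if $\kappa=0$. Part (a) gives the matching lower bound. ∎

It remains to prove the lemma.

**Proof of Lemma 2.** Fix a smooth odd function $\psi$ with $0\le\psi'\le1$, $\psi'=1$ on $[0,\tau]$, and $\psi'=0$ on $[\tau',\infty)$. Then $\psi_\tau\le\psi\le\psi_{\tau'}$ on $[0,\infty)$. Define
$$J=\{i:\nu_i\le m^{-1/4}\sqrt{\ell_i}\},\qquad S(z)=\sum_{i\in J}a_i\psi(\langle v_i,z\rangle).$$
Let $\rho_i(t)=t-\psi(t)$ for $i\in J$, and $\rho_i(t)=t$ otherwise. The stated decomposition follows. Since $W$ is a contraction, any real numbers $b_i$ satisfy
$$\Big\|\sum_ia_ib_iv_i\Big\|_2^2\le\sum_i\nu_i^2b_i^2. \tag{11}$$
Applying (11) to the gradients shows that $S$ and $R$ are $1$-Lipschitz.

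*Part (i).* The Gaussian Poincaré inequality, $\operatorname{Var}F(Z)\le\mathbb E\|\nabla F(Z)\|_2^2$, gives $\operatorname{Var}R\le1$. By Cauchy–Schwarz and (5), $\sum_ia_i\le\sqrt m$. So the indices in $J$ contribute at most $B(\tau)\sqrt m$ to $\mathbb ER$. For $i\notin J$ we have $a_i\le m^{1/4}\nu_i^2$, so these indices contribute at most $m^{1/4}$.

*Part (ii), the variance of $S$.* Expand $\psi=\sum_{r\ge1}c_rH_r$ in orthonormal Hermite polynomials. Since $\mathbb E[H_r(Z_i)H_s(Z_j)]=\mathbf 1[r=s]\,\langle v_i,v_j\rangle^r$, we have $\mathbb ES=0$ and
$$\operatorname{Var}S=\sum_{r\ge1}c_r^2\,\Big\|\sum_{i\in J}a_iv_i^{\otimes r}\Big\|_2^2.$$
Let $(w_{i\alpha})_\alpha$ be the coordinates of the unit vector $v_i^{\otimes(r-1)}$. By (11),
$$\Big\|\sum_{i\in J}a_iv_i^{\otimes r}\Big\|_2^2=\sum_\alpha\Big\|\sum_{i\in J}a_iw_{i\alpha}v_i\Big\|_2^2\le\sum_\alpha\sum_{i\in J}\nu_i^2w_{i\alpha}^2\le1.$$
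Thus $\operatorname{Var}S\le\mathbb E\psi(G)^2\le\sigma^2$, whatever the angles between the $v_i$.

*Part (ii), normal approximation.* We use Chatterjee's second-order Poincaré argument [16]. For $i\in J$ we have $a_i\le m^{-1/4}\ell_i$. By (5), the Hessian $\sum_{i\in J}a_i\psi''(\langle v_i,z\rangle)v_iv_i^\top$ of $S$ has operator norm at most
$$\epsilon:=m^{-1/4}\|\psi''\|_\infty.$$
With $Z'$ an independent copy of $Z$, put
$$T(z)=\int_0^1\big\langle\nabla S(z),\ \mathbb E\nabla S(sz+\sqrt{1-s^2}\,Z')\big\rangle\,ds.$$
The Gaussian covariance identity [17] states that $\mathbb E[S\,F(S)]=\mathbb E[T\,F'(S)]$ for every Lipschitz $C^1$ function $F$. In particular, $\mathbb ET=\operatorname{Var}S$. The function $T$ is $2\epsilon$-Lipschitz, so Poincaré gives $\mathbb E|T-\mathbb ET|\le2\epsilon$.

Let $\tilde S$ be $S(Z)$ plus an independent centered normal variable of variance $\sigma^2-\operatorname{Var}S$. Integrating by parts in that variable as well, we get
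$$\big|\mathbb E[\tilde SF(\tilde S)-\sigma^2F'(\tilde S)]\big|=\big|\mathbb E[(T-\mathbb ET)F'(\tilde S)]\big|\le2\epsilon\|F'\|_\infty.$$
Stein's bound [17, Section 3.5] says that, for integrable $X$ and $1$-Lipschitz $f$,
$$|\mathbb Ef(X)-\mathbb Ef(G)|\le\sup_{F\in C^1,\ \|F'\|_\infty\le1}\big|\mathbb E[XF(X)-F'(X)]\big|.$$
Applying it to $\tilde S/\sigma$ gives $|\mathbb Ef(\tilde S)-\mathbb Ef(\sigma G)|\le2\epsilon/\sigma$ for every $1$-Lipschitz $f$.

Finally, choose $\beta$ with $\bar\Phi(\beta)=p$. Since $0\le\xi\le1$,
$$\mathbb E[\xi S]=\mathbb E[\xi\tilde S]\le\sigma\beta p+\mathbb E(\tilde S-\sigma\beta)_+\le\sigma\beta p+\sigma\,\mathbb E(G-\beta)_++\frac{2\epsilon}\sigma=\sigma\varphi(\beta)+\frac{2\epsilon}\sigma.$$
This proves (ii) with $c=2\|\psi''\|_\infty/\sigma$. ∎

## Appendix C. Proof of Theorem 3

We keep the largest coordinates as separate features and pool the others. The following lemma turns the resulting classifier into a network.

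**Lemma 3.** *Suppose that the rows of $W\in\mathbb R^{r\times d}$ are nonzero and have disjoint supports. For every Borel $g$ and $\eta>0$, there is a ReLU network with $r$ first-layer neurons whose robust error is at most that of $g(Wx)$ plus $\eta$.*

**Proof of Theorem 3.** Put
$$\kappa=k/\sqrt m\le1/3,\qquad\lambda=\log(1/\kappa)>1,\qquad n=\lfloor m/2\rfloor\ge4m/9.$$
Fix any Borel classifier $\mathcal C$. We will construct a classifier that uses at most $m$ features with disjoint supports and has robust error at most $\mathcal L(\mathcal C,k)+11\lambda\kappa$. The theorem allows an excess of $12\lambda\kappa$, so it then follows from Lemma 3 and a nearly optimal choice of $\mathcal C$.

We may assume that $d>m$ and $\nu_1\ge\dots\ge\nu_d$. Let $s_j^2=\sum_{i>j}\nu_i^2$.

*Case 1: $s_n\le\kappa$.* Replace the coordinates beyond $n$ by independent standard normal noise. This changes each class-conditional law by at most $\kappa$ in total variation. By averaging, some fixed value $z^\circ$ of the noise gives a classifier $\mathcal C(x_1,\dots,x_n,z^\circ)$ with robust error at most $\mathcal L(\mathcal C,k)+\kappa$.

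*Case 2: $s_n>\kappa$.* Some $0\le j<n$ satisfies $\nu_{j+1}^2\le(2\lambda/n)s_j^2$. Otherwise $s_{j+1}^2\le e^{-2\lambda/n}s_j^2$ for every such $j$, which would give $s_n\le\kappa$. For this $j$, set
$$A=\{1,\dots,j\},\qquad s=s_j,\qquad w=\nu_{A^c}/s,\qquad V=\langle w,x_{A^c}\rangle.$$
Then $w_i^2\le2\lambda/n$ for all $i\in A^c$. Given $y$, the variable $V$ has law $N(ys,1)$ and is independent of $x_A$.

*Step 1: reduction to a threshold in $V$.* This step is an Ehrhard symmetrization [18]. Write $\mathbb P_\pm$ for the class-conditional laws. For $a\in\mathbb R^A$, define $t(a)\in[-\infty,\infty]$ by
$$\mathbb P_+(V\ge t(a))=\mathbb P_+(\mathcal C(a,x_{A^c})=1).$$
The function $t$ is Borel. The Neyman–Pearson lemma gives
$$\mathbb P_-(V<t(a))\ge\mathbb P_-(\mathcal C(a,x_{A^c})=-1).$$
Let $t^+(a)$ and $t^-(a)$ be the supremum and infimum of $t$ over $\mathcal B_0(a,k)$. Given $x_A$, the probability that $\mathcal C$ survives all attacks is at most the infimum, over $a'\in\mathcal B_0(x_A,k)$, of the probability that $\mathcal C(a',x_{A^c})$ is correct. So the robust accuracies of $\mathcal C$ on the two classes are at most
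$$\mathbb P_+(V\ge t^+(x_A))\qquad\text{and}\qquad\mathbb P_-(V<t^-(x_A)). \tag{12}$$

*Step 2: a robust estimate of $V$.* Divide $A^c$ into consecutive blocks $I_l$, closing each block as soon as $b_l^2:=\|w_{I_l}\|_2^2$ reaches $2\lambda/n$. Keep a final incomplete block if its norm is nonzero. There are at most $n/(2\lambda)+1\le n$ blocks, and each has $b_l^2\le4\lambda/n$.

Let $u_l=\langle w_{I_l},x_{I_l}\rangle/b_l$. Given $y$, these are independent with laws $N(ysb_l,1)$, and $V=\sum_lb_lu_l$. Define
$$\tau=1+\sqrt{6\lambda},\qquad\tilde V(x)=\sum_lb_l\psi_\tau(u_l(x)).$$
Let $\rho(t)=t-\psi_\tau(t)$ and $q=\mathbb P(|G|>\tau-1)\le\kappa^3$. The function $a\mapsto\mathbb E\rho(G+a)$ vanishes at zero and has derivative in $[0,q]$ on $[-1,1]$. Hence $|\mathbb E_\pm\rho(u_l)|\le b_lq$. Poincaré gives $\operatorname{Var}_\pm\rho(u_l)\le q$. Since $\sum_lb_l^2=1$,
$$\mathbb E_\pm(V-\tilde V)^2\le q+q^2\le2\kappa^3,\qquad\text{so}\qquad\mathbb P_\pm(|V-\tilde V|>\kappa)\le2\kappa.$$
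Outside this exceptional event, every $x'\in\mathcal B_0(x,k)$ satisfies
$$|\tilde V(x')-V(x)|\le\Delta:=\kappa+4\tau k\sqrt{\lambda/n}\le22\lambda\kappa.$$

*Step 3: the classifier.* Output $+1$ exactly when $\tilde V(x')\ge t(x'_A)$. This uses at most $j+n\le m$ features with disjoint supports. Outside the exceptional event, it is robustly correct on class $+1$ if $V\ge t^+(x_A)+\Delta$, and on class $-1$ if $V<t^-(x_A)-\Delta$. The conditional density of $V$ is at most $1/\sqrt{2\pi}$. Comparing with (12), the robust error increases by at most
$$\Delta/\sqrt{2\pi}+2\kappa\le11\lambda\kappa.\qquad∎$$

**Proof of Lemma 3.** The assumption on $W$ gives $W\mathcal B_0(x,k)=\mathcal B_0(Wx,k)$. Let $E_\pm$ be the set of $u$ such that $g\equiv\pm1$ on $\mathcal B_0(u,k)$. Choose compact sets $K_\pm\subseteq E_\pm$ with $\mathbb P_\pm(Wx\in E_\pm\setminus K_\pm)\le\eta$, and a cube $Q=[-M,M]^r$ containing both.

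The sets $K'_\pm=Q\cap\bigcup_{u\in K_\pm}\mathcal B_0(u,k)$ are compact and disjoint. By universal approximation on $Q$, some ReLU network is positive on $K'_+$ and negative on $K'_-$. Applying $\psi_M$ coordinatewise maps $\mathcal B_0(u,k)$ into $K'_\pm$ for every $u\in K_\pm$. So we compute $\psi_M(Wx)$ with two layers of width $r$, as in Section 3.2, and then apply the separating network. ∎

## Appendix D. Proof of Theorem 4

Let $\mathcal I$ be the Fisher information of the noise. The Cramér–Rao inequality gives $\mathcal I\ge1$. If $X$ has independent coordinates, each with Fisher information at most $\mathcal I$, then
$$d_{\rm TV}(X,X+e)\le\tfrac12\sqrt{\mathcal I}\,\|e\|_2. \tag{13}$$
To see this, integrate the derivative of the density along $e$ and apply Cauchy–Schwarz, using that the coordinate scores are independent and centered.

**Lemma 4.** *Let $W$ have $n\le m$ orthonormal rows, let $\delta>0$, and put $A=\{i:\ell_i>\delta^2\}$. Obtain $\tilde z$ from $z$ by replacing the coordinates outside $A$ with independent standard normal variables. For every $\eta>0$,*
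$$d_{\rm TV}(Wz,W\tilde z)\le\eta\sqrt{m\mathcal I}+c\,m\delta/\eta^3,$$
*where $c$ depends only on the noise law.*

**Proof of Theorem 4.** Set
$$\omega=(m^3\|\nu\|_\infty)^{1/5}\to0,\qquad\eta=\omega m^{-1/2},\qquad\delta=\omega^4m^{-5/2}.$$
Take any classifier $g(Wx)$ in $\mathcal N_m$, where $W$ has orthonormal rows. By (5), $|A|\le m/\delta^2$, so $\|\nu_A\|_2\le\sqrt m\,\|\nu\|_\infty/\delta=\omega$. Let $\tilde\nu$ equal $\nu$ outside $A$ and zero on $A$. By Lemma 4 and (13), the conditional laws of $Wx$ and $W(y\tilde\nu+\tilde z)$ differ by $O(\omega)$ in total variation, uniformly in $W$. The robust loss depends only on $(Wx,y)$, so the robust errors in the two models also differ by $O(\omega)$.

For the lower bound, work in the second model. Condition on $z_A$, which is independent of the label, and restrict the adversary to $A^c$. What remains is a classifier in $\mathcal N_m$ for a Gaussian mixture whose mean has norm at most one. Theorem 2(a) gives $\liminf\mathcal L_m(k)\ge\mathcal E(\kappa)$.

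For the upper bound, take the pooling matrix of Section 3.1. For large $m$, its columns satisfy
$$\ell_i\le2m\|\nu\|_\infty^2=2\omega^{10}m^{-5}\le\delta^2.$$
Thus $A$ is empty, and the second model is exactly (1). The proof of Theorem 2(b) gives $\limsup\mathcal L_m(k)\le\mathcal E(\kappa)$. ∎

**Proof of Lemma 4.** Let $Z\sim\gamma_n$ be independent of everything else. Since $Wz+\eta Z=W(z+\eta W^\top Z)$, inequality (13) gives
$$d_{\rm TV}(Wz,\,Wz+\eta Z)\le\tfrac12\eta\sqrt{m\mathcal I}.$$
The same bound holds for $\tilde z$.

For a Borel set $U$, let $F(u)=\mathbb P(u+\eta Z\in U)$. Differentiating the Gaussian density shows that the third derivative of $F$ along any unit vector is at most $\sqrt6/\eta^3$ in absolute value. Following Lindeberg's method, replace the coordinates outside $A$ one at a time. The first two moments agree, so by Taylor's theorem the $i$th replacement changes the expectation of $F$ by at most $c\,\ell_i^{3/2}/\eta^3$. Finally, $\sum_{i\notin A}\ell_i^{3/2}\le m\delta$, and the triangle inequality completes the proof. ∎
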